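# Truthful Forecasting Competitions without Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known accurate forecasting competitions with dominance-based incentives rely on a lottery whose result the forecasters cannot see. We ask whether this lottery can be drawn in public before the competition opens, or dropped altogether. We show that it cannot be dropped in general: no deterministic mechanism is both truthful and accurate, however many events it uses. We then give a mechanism that is exactly truthful for every result of its coin tosses. Among $n$ forecasters, it selects an $\epsilon$-optimal one except with probability $\delta+1/n$, using $O(\log(n/\delta)/\epsilon^2)$ events. This dependence on $n$ and $\epsilon$ is optimal even without incentives. Finally, when the true probabilities are bounded away from 0 and 1, a deterministic mechanism achieves the same guarantee.

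## 1 Introduction

A forecasting competition collects predictions about $m$ events from $n$ contestants and awards one prize. Awarding it to the highest scorer invites contestants to exaggerate or to hedge [10, 11]. The known remedies are lotteries. The truthful ELF mechanism of Witkowski et al. [19] raffles one point per event. Frongillo, Gomez, Thilagar and Waggoner [7] show that ELF needs $\Theta(n\log n)$ events to find a near-optimal forecaster. They also show that a lottery with exponential weights needs only $O(\log(n)/\epsilon^2)$ events, which is optimal, although that lottery is only approximately truthful.

Both incentive arguments require the draw to be unknown when forecasts are made. The organizer must therefore keep a secret, or hold a raffle after the forecasts are in. Practitioners prefer rules under which predictions and outcomes determine the winner [16]. *Can the coins be tossed in public, in advance? Are they needed at all?* The first question asks for a universally truthful mechanism [14]. The closest earlier result is that deterministic mechanisms cannot be *strictly* truthful [19, Theorem 1]. Since that result allows misreports to tie with the truth, it leaves both questions open. The deterministic WOMAC mechanism [16] does not come with a dominant-strategy guarantee.

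We first show that some randomness is necessary, even under the undominated-strategies solution concept of [7] (§3). We then show that it can all be public. Our mechanism, the *Proxy Ladder* (§4), is universally truthful and needs $O(\log(n/\delta)/\epsilon^2)$ events to fail with probability at most $\delta$ (§5). One way it can fail is by withholding the prize. To rule this out, we pay either $1/n$ in failure probability or a number of extra events independent of $n$. To our knowledge, the best previous bound for exact truthfulness was that of ELF, even with secret coins. Finally, if the events are truly uncertain, the coins can be removed entirely (§6).

The natural approach is to hash some event outcomes and use the result as the lottery. This alone does not work. A confident forecaster believes she knows the hash value, and even an uncertain one sees a slightly biased lottery, which breaks exact truthfulness. We instead let a proxy optimize exactly for each forecaster, in a game designed so that no forecaster can usually influence the proxies that move before hers.

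We borrow several ingredients: the Ladder leaderboard [4], rare audits that create strict incentives [1, 15], the isolation lemma [12], and a consistency test in the spirit of cross-checking [8]. Other work derandomizes mechanisms using the agents' messages [2, 17], whereas we use the events being forecast.

## 2 Model and Preliminaries

We use the model of [7]. The outcome $y\in\{0,1\}^m$ has independent coordinates, with unknown means $\theta\in[0,1]^m$. Forecaster $i\in[n]$ has an immutable belief $p_i\in[0,1]^m$ and submits a report $r_i\in[0,1]^m$. We identify such vectors with product distributions, and write $P$ and $R$ for the profiles of beliefs and reports. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Mechanisms and truthfulness

**Definition 1.** A **deterministic mechanism** maps $(R,y)$ to a winner in $[n]$, or withholds the prize. A **mechanism** draws a random *seed* and runs a deterministic mechanism that depends on the seed.

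**Definition 2.** A mechanism is **truthful** if, for all $i$, $p_i$ and $R_{-i}$, the report $r_i=p_i$ maximizes the probability that $i$ wins when $y\sim p_i$. It is **universally truthful** if the deterministic mechanism for every seed is truthful.

The seed of a universally truthful mechanism can be published along with the rules. Such a mechanism is never strictly truthful. Indeed, take two beliefs that are certain and equal on all events but one, to which they assign $0.6$ and $0.9$. They rank all sets of outcomes identically, so each is an optimal report for the other. In particular ELF, being strictly truthful, has no universally truthful implementation.

### 2.2 Accuracy and the quadratic score

**Definition 3.** The **accuracy** of forecaster $i$ is $a_i=1-\|p_i-\theta\|^2/m$. She is **$\epsilon$-optimal** if $a_i\ge\max_j a_j-\epsilon$. A truthful mechanism is **$(\epsilon,\delta)$-accurate** if, for all $P$ and $\theta$, truthful reports lead to an $\epsilon$-optimal winner with probability at least $1-\delta$ over the seed and $y\sim\theta$.

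Frongillo et al. instead require this guarantee for all profiles of reports that are not strictly dominated. We call their notion *accuracy in undominated strategies*.

Let $S(r,y)=1-(y-r)^2$ be the quadratic score, which is 2-Lipschitz in $r$. Let $Q_i=\frac1m\sum_t S(p_{it},y_t)$. The difference $a_i-\mathbb E_\theta Q_i$ does not depend on $i$ [7, Lemma 1]. By Hoeffding's inequality, once $m\ge\log(2n/\delta)/\epsilon^2$, every $Q_i$ is within $\epsilon$ of its mean except with total probability $\delta$. Up to constants, it thus suffices to select a forecaster whose $Q_i$ is nearly maximal.

## 3 A Lower Bound on Randomness

Monroe et al. [11] show that when the top scorer wins, a strong forecaster gains by hedging toward her rivals. We show that this deviation defeats every accurate mechanism with too few seeds.

**Theorem 1.** *Let $n\ge2$, $m\ge3$ and $\epsilon<1/25$. Suppose the seed is uniform on fewer than $1/\delta$ values. Then the mechanism cannot be both truthful and $(\epsilon,\delta)$-accurate, nor can it be $(\epsilon,\delta)$-accurate in undominated strategies. This applies to deterministic mechanisms for every $\delta<1$.*

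*Proof.* Call a report *admissible* for a belief if it is truthful (for the first claim) or undominated (for the second). In both cases, some admissible report is a best response to any given $R_{-i}$. For the second claim, this holds because the utility takes finitely many values and a best response is never strictly dominated.

Let forecasters $2,\dots,n$ believe $1/20$ on every event, and fix admissible reports for them. For forecaster 1, let $r$ be an admissible best response for the constant belief $19/20$. Let $r'$ be admissible for the constant belief $1/4$.

Take $\theta=y\in\{0,1\}^m$, with a fraction $f$ of ones. Each seed has probability greater than $\delta$, so every seed must yield an $\epsilon$-optimal winner. If forecaster 1 has constant belief $x$, then
$$a_1-a_2=(x-\tfrac1{20})(2f-x-\tfrac1{20}).$$
For $x=1/4$ and $f\ge1/4$, this is at least $1/25$, so $r'$ surely wins. For $x=19/20$ and $f\le2/5$, it is at most $-9/50$, so $r$ surely loses.

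Hence $r'$ does at least as well as $r$ on every outcome. It does strictly better on outcomes with $\lceil m/4\rceil$ ones, where $f\in[1/4,2/5]$. These have positive probability under the belief $19/20$, contradicting the choice of $r$. ∎

## 4 A Universally Truthful Mechanism: The Proxy Ladder

In a ladder, players arrive in order, and each takes the lead only by beating the current leader by a margin. A player whose forecast is near her belief expects that no one will beat her by the margin. Her incentives therefore depend almost entirely on earlier players. We add rare audits, which keep her best move near her belief and make it better than every other move by a definite gap. Later players then have no effect on her choice.

Fix $n\ge1$ and $\delta$, with $1/\delta\ge2$ an integer. Set
$$\Lambda=\log\frac{2n}{\delta},\qquad \nu_0=\frac{\delta^2}{48n^2m^8},\qquad L=\Big\lceil16\log\frac1{\nu_0}\Big\rceil,\qquad W=\lceil\sqrt{m\Lambda}\rceil+169L .$$
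Note that $L=O(\Lambda+\log m)$. If $W>m$, then $\Lambda/m=\Omega(1)$, and always selecting forecaster 1 satisfies Theorem 2 and Proposition 1 below. We therefore assume $W\le m$, so that $W=O(\sqrt{m\Lambda})$.

### 4.1 The seed

The seed has three parts.

**The split.** Independent fair coins assign each event to a *hashed* set $H$ or a *scored* set $T$. A *move* is a vector $o\in\{0,\frac1m,\dots,1\}^T$. For a move or a belief, write $q(o)=\sum_{t\in T}S(o_t,y_t)$. Let $u=1/m^2$, and let $X$ be the set of multiples of $u$ in $[-m,m]$. Scores of moves, and their differences, lie in $X$.

**The tie-breakers.** Let $B=[m]\times\{0,\dots,m\}$. A move $o$ has *feature* $(t,j)\in B$ if $t\in T$ and $o_t=j/m$. Let $K=n|B|/\delta$. For each $i\in[n]$ and $b\in B$, draw $\lambda_{ib}$ uniformly and independently from $[K]$.

**The hash.** Let $w(x)=W/(W+|x|)^2$. Define a distribution $\nu$ over *tickets* as follows.

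- With probability $1-\delta$, the ticket is a *margin* $\xi$, uniform on the multiples of $u$ in $(W,2W]$.
- With probability $\delta$, it is an *audit* $(i,x,b,k)\in[n]\times X\times B\times[K]$. Its entries are independent, with $i,b,k$ uniform and $x$ drawn in proportion to $w(x)$.

We have $\frac12\le\sum_{x\in X}u\,w(x)\le3$, so $x$ is drawn with probability between $u\,w(x)/3$ and $2u\,w(x)$. It follows that every ticket has probability at least $\nu_0$.

These probabilities are rational. Let $N$ be their least common denominator, and fix a map $g$ sending the uniform distribution on $\mathbb Z_N$ to $\nu$. Draw $\alpha_0,\dots,\alpha_m$ uniformly and independently from $\mathbb Z_N$. The ticket of outcome $y$ is
$$h(y_H)=g\Big(\alpha_0+\sum_{t\in H}\alpha_ty_t\Big).$$
Over the choice of $\alpha$, the values of $h$ are pairwise independent, each with law $\nu$.

### 4.2 The game and its proxies

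Given the seed, players $1,\dots,n$ choose moves $o_1,\dots,o_n$ in order. Each sees the earlier moves but not $y$. Let $q_{<i}=\max_{j<i}q(o_j)$, with $q_{<1}=0$. The ticket $h(y_H)$ then determines the winner.

- **Margin $\xi$.** Player 1 takes the lead. Each later player takes the lead if her score exceeds the current leader's by more than $\xi$. The last leader wins.
- **Audit $(i,x,b,k)$.** Player $i$ wins if $q(o_i)-q_{<i}>x$. She also wins if equality holds, $o_i$ has feature $b$, and $k\le\lambda_{ib}$. Otherwise nobody wins.

A move *claims* a margin ticket if it takes the lead, and claims an audit ticket if it wins. Given a belief $p$ and the earlier moves, let $\Phi(o)$ be the $p$-probability that move $o$ claims the ticket. This quantity does not depend on later moves. The player's *favorite* is the maximizer of $\Phi$ closest to $p$ on $T$, with remaining ties broken lexicographically.

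The **Proxy Ladder** proceeds as follows.

1. Solve the game by backward induction. At every history, proxy $i$ maximizes her $r_i$-probability of winning, given the later proxies' strategies. She plays her favorite for $r_i$ if it is optimal, and otherwise the lexicographically first optimal move.
2. Call $i$ *eligible* if, holding $R_{-i}$ fixed, the first $i-1$ moves played are the same for every possible report $r_i$.
3. Award the prize to the winner of the game, if there is one and she is eligible. Otherwise withhold it.

**Theorem 2.** *The Proxy Ladder is universally truthful.*

*Proof.* Fix the seed and $R_{-i}$. Whether $i$ is eligible does not depend on $r_i$. If she is ineligible, she never wins. If she is eligible, the history her proxy faces does not depend on $r_i$. Neither do the later proxies' strategies, which are determined by $r_{i+1},\dots,r_n$. Her report thus matters only through her own move, and reporting $p_i$ makes that move optimal for $p_i$. ∎

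## 5 Optimal Event Complexity with Public Coins

We now show that, for most seeds, all proxies play their favorites, all forecasters are eligible, and favorites are close to beliefs. In §5.1 and §5.2 we fix a forecaster $i$ with belief $p$. The symbols $\Pr$ and $\mathbb E$ refer to $y\sim p$ with the seed fixed.

### 5.1 Hashed outcomes as coins

Let $\mu$ be the law of the ticket when $y\sim p$. Let $\mu_*\ge0$ be the least probability it gives to any ticket. For a confident forecaster, $\mu_*$ may be tiny. The next lemma shows that such a forecaster considers a large fluctuation in the scores even less likely. Let $v_t=\min(p_t,1-p_t)$ and $V=\sum_tv_t$.

**Lemma 1.** *With probability at least $1-\delta/n$ over $(H,h)$, all of the following hold.*

*(i) If $V\ge L$, then $\nu/2\le\mu\le2\nu$.*

*(ii) If $V<L$, then $\Pr[\|y-p\|_1\ge11L]\le\mu_*/(8n)$.*

*(iii) For every vector $a$, $\Pr[\langle a,y-p\rangle>4\sqrt L\|a\|]\le\mu_*/(8n)$.*

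*(iv) If $p\in(0,1)^m$, then $\mu_*>0$.*

*Proof.* (i) By a Chernoff bound, $\sum_{t\in H}v_t\ge L/4$ except with probability $e^{-L/16}$. In that case every value of $y_H$ has probability at most $e^{-L/4}$. By pairwise independence, for each ticket $\tau$, the quantity $\mu(\tau)$ has mean $\nu(\tau)$ and variance at most $\nu(\tau)e^{-L/4}$ over $h$. Apply Chebyshev's inequality to each of the at most $1/\nu_0$ tickets. The total failure probability is at most $e^{-L/16}+4e^{-L/4}/\nu_0^2\le\delta/n$.

(ii) Let $z\in\{0,1\}^m$ be a vertex nearest to $p$. Since $\|z-p\|_1=V<L$, it suffices to bound $\Pr[\|y-z\|_1\ge10L]$. If fewer than $2L$ of the $v_t$ are positive, this probability is zero.

Otherwise, by continuity, there is $\beta\ge1$ such that the numbers $v'_t=\min(\beta v_t,1/2)$ sum to $L$. Let $p'$ be the belief with $|p'_t-z_t|=v'_t$. By (i), except with probability $\delta/n$, every ticket has $p'$-probability at least $\nu_0/2$.

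A sum of independent Bernoulli variables with mean at most $s$ reaches an integer $j$ with probability at most $s^j/j!\le(es/j)^j$. Hence under $p'$, the vector $y_H$ is within Hamming distance $8L$ of $z_H$ except with probability $e^{-8L}\le\nu_0/4$. Each such value of $y_H$ is at least $\beta^{-8L}$ times as likely under $p$ as under $p'$. Therefore
$$\mu_*\ge\beta^{-8L}\nu_0/4. \tag{1}$$
At most $2L$ coordinates have $v'_t=1/2$, and the remaining $v_t$ sum to at most $L/\beta$. The same tail bound and (1) give
$$\Pr[\|y-z\|_1\ge10L]\le\beta^{-8L}e^{-8L}\le\mu_*/(8n).$$

(iii) If $V\ge L$, Hoeffding's inequality bounds the probability by $e^{-32L}\le\nu_0/(16n)$, and (i) applies. If $V<L$, use (ii), Cauchy–Schwarz, and $\|y-p\|^2\le\|y-p\|_1$.

(iv) Since $m\ge2L$, this follows from (i) or (1). ∎

### 5.2 Proxies play their favorites

Throughout this subsection, assume $(H,h)$ satisfies Lemma 1 and fix the earlier moves. Let $o$ be the favorite and let $a=o-p$, restricted to $T$. Expanding the score gives
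$$q(p)-q(o)=\|a\|^2-2\langle a,y-p\rangle, \tag{2}$$
and likewise for any other move. For $A\subseteq T$, let $o^A$ be $o$ with each coordinate $t\in A$ reset to the grid point nearest $p_t$. Rounding costs at most $1/m$ per event, so
$$q(o^A)-q(o)\ge\|a_A\|^2-2\langle a_A,y-p\rangle-1. \tag{3}$$

**Lemma 2.** *No move $o'$ satisfies $\Pr[q(o')<q(o)+1]\le\mu_*/4$. Consequently $\|a\|<9\sqrt L$.*

*Proof.* Suppose $o'$ does. Conditioned on $y_T$, the ticket still has law $\mu$. When $q(o')\ge q(o)+1$, the move $o'$ claims every ticket that $o$ claims. It also claims the audits of $i$ with $x=q(o)-q_{<i}+u$, which $o$ does not. Thus
$$\Phi(o')-\Phi(o)\ge(1-\mu_*/4)\mu_*-\mu_*/4\ge\mu_*/2 .$$
This is a contradiction if $\mu_*>0$. If $\mu_*=0$, then $o'$ also maximizes $\Phi$, and it has a higher expected score than $o$. By (2) it is closer to $p$, again a contradiction.

If $\|a\|\ge9\sqrt L$, then (3) and Lemma 1(iii) give $q(o^T)-q(o)\ge9L-1$ except with probability $\mu_*/(8n)$. We have just ruled this out. ∎

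Lemma 2 would suffice for $O(\log(n/\epsilon\delta)/\epsilon^2)$ events. The following refinement, proved in Appendix A, removes $\epsilon$ from the logarithm.

**Lemma 3.** $\|a\|_1=O(\sqrt{m\Lambda})$.

**Lemma 4.** *With probability at least $1-\delta/n$ over $(\lambda_{ib})_{b\in B}$, the following holds. Whatever strategies the later players use, the favorite's probability of winning the game exceeds that of every other move by at least $3\mu_*/8$.*

*Proof.* We first show that the favorite rarely loses the lead. By (2) and Lemma 1(iii), any fixed move $o'$ satisfies
$$q(o')-q(p)\le8\sqrt L\,\|o'-p\|-\|o'-p\|^2\le16L$$
except with probability $\mu_*/(8n)$. With the same exception probability, Lemma 2 gives $q(p)-q(o)\le81L+72L$. Since $W\ge169L$, a union bound shows that some later move beats $o$ by more than $W$ with probability at most $\mu_*/8$.

So $o$ wins with probability at least $\Phi(o)-\mu_*/8$, while any move $o'$ wins with probability at most $\Phi(o')$. It remains to show that $\Phi(o')\le\Phi(o)-\mu_*/2$ for all $o'\ne o$. This is immediate if $\mu_*=0$, so assume $\mu_*>0$.

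We follow the proof of the isolation lemma [12]. Consider a feature $b$ that some move has. Let $\Gamma_b$ be the maximum of $\Phi$ over moves with $b$, minus its maximum over moves without $b$. Raising $\lambda_{ib}$ from $k-1$ to $k$ lets each move $o'$ with feature $b$ claim the additional ticket $(i,q(o')-q_{<i},b,k)$. This raises $\Phi(o')$ by at least $\mu_*$, and it does not affect moves without $b$.

Hence, with the other tie-breakers fixed, at most one value of $\lambda_{ib}$ gives $|\Gamma_b|<\mu_*/2$. Except with probability $|B|/K=\delta/n$, we have $|\Gamma_b|\ge\mu_*/2$ for all $b$. Given $o'\ne o$, choose a feature $b$ that $o$ has and $o'$ lacks. Then $\Gamma_b\ge0$, so $\Phi(o)-\Phi(o')\ge\Gamma_b\ge\mu_*/2$. ∎

### 5.3 Event complexity upper bound

**Proposition 1.** *Fix any $P$ and $y$. With probability at least $1-4\delta$ over the seed, the Proxy Ladder on truthful reports selects a winner $i^*$ with $Q_{i^*}\ge\max_jQ_j-O(\sqrt{\Lambda/m})$.*

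*Proof.* Except with probability $\delta$, Lemma 1 holds for every $p_i$. Let $o_1,\dots,o_n$ be the play in which everyone chooses her favorite. The moves $o_1,\dots,o_{i-1}$ do not depend on $i$'s tie-breakers. So, except with a further probability $\delta$, Lemma 4 holds for every $i$ along this play.

Then proxy $i$ answers $o_1,\dots,o_{i-1}$ with $o_i$, whatever the later forecasters report. By induction, this play occurs and every forecaster is eligible.

Except with probability $\delta$, the ticket $h(y_H)$ is a margin. The leader's score never decreases, so the winner has $q(o_{i^*})\ge\max_jq(o_j)-2W$. By Lemma 3, $|q(o_j)-q(p_j)|=O(\sqrt{m\Lambda})$ for all $j$. Finally, Hoeffding's inequality for the split gives $|q(p_j)-mQ_j/2|\le\sqrt{m\Lambda}$ for all $j$, except with probability $\delta$. Combining these three bounds proves the claim. ∎

**Theorem 3.** *There is a constant $c$ such that, for all $n\ge2$ and $\epsilon,\delta\in(0,1/2)$, the following universally truthful mechanisms exist.*

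*(a) For $m\ge c\log(n/\delta)/\epsilon^2$, one that is $(\epsilon,\delta)$-accurate.*

*(b) For the same $m$, one that never withholds the prize and is $(\epsilon,\delta+1/n)$-accurate.*

*(c) For $m\ge c\log(n/\delta)/\epsilon^2+c\log^3(1/\epsilon\delta)/\epsilon^4$, one that never withholds the prize and is $(\epsilon,\delta)$-accurate.*

*Proof.* Part (a) follows from Theorem 2, Proposition 1 and §2.2, after scaling $\epsilon$ and $\delta$ by constants.

For (b), we use a residual claimant, as in [6]. The seed names a uniformly random forecaster, whose report is ignored. The others play the Proxy Ladder, and she receives the prize whenever it would be withheld. This preserves universal truthfulness. A fixed most accurate forecaster is left out with probability $1/n$.

For (c), the residual claimant also plays a final against the ladder's winner. The proof is in Appendix B. ∎

For small constant $\delta$, $\Omega(\log(n)/\epsilon^2)$ events are necessary even when beliefs are known [7, §5.2]. Parts (a) and (b) match this bound.

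## 6 Deterministic Competitions for Uncertain Events

The proof of Theorem 1 uses events whose true probabilities are 0 or 1. When the events are uncertain, a few of them can supply the seed. We adapt Newman's argument for reducing public randomness [13].

To handle the continuum of beliefs, we use Warren's theorem [18] in the form given in [3]. It states that $k\ge m$ real polynomials of degree at most $d$ in $m$ variables take at most $(8edk/m)^m$ sign patterns in $\{-,0,+\}^k$.

**Theorem 4.** *Fix $\kappa\in(0,1/2]$, and require accuracy only for $\theta\in[\kappa,1-\kappa]^m$. Then each part of Theorem 3 holds for a deterministic truthful mechanism, with $c$ depending on $\kappa$. Beliefs remain unrestricted.*

*Proof.* Reserve the first $s$ events, for $s$ chosen below. Let $M$ be the mechanism of Theorem 3 on the remaining events, with parameters $\epsilon/2$ and $\delta/3$. Let $\delta_0$ be its bound on the failure probability.

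Fix a table of seeds $(\omega_x)_{x\in\{0,1\}^s}$. Ignore the reports on reserved events, and run $M$ with seed $\omega_x$, where $x$ is the outcome of the reserved events. Under any belief, $x$ is independent of the other events. Each forecaster's utility is therefore a fixed mixture of her utilities in truthful mechanisms, so every table gives a truthful mechanism.

Write $\mathrm{poly}$ for $(nm/\delta)^{O(1)}$. The weights $w(x)$ are proportional to $1/j^2$ for integers $j\le2m^3$, so $\log N\le\mathrm{poly}$. Hence there are at most $2^{\mathrm{poly}}$ seeds and plays. Across all seeds, the output of $M$ depends on a report $r$ only through the signs of $2^{\mathrm{poly}}$ polynomials of degree at most $m$. These compare the $r$-probabilities of two sets of outcomes, or the squared distances from $r$ to two moves.

Group the instances $(P,\theta)$ into classes according to:

- the sign pattern of each $p_i$;
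- the set of forecasters who are $\epsilon/2$-optimal on the unreserved events;
- the vector $\theta$, rounded down to multiples of $\delta/(3m)$.

By Warren's theorem there are at most $2^{\mathrm{poly}}$ classes. Choose one representative of each.

Now draw the seeds $\omega_x$ independently. For a representative, the failure probability is a weighted average of independent $[0,1]$ variables with means at most $\delta_0$. Each weight $\Pr_\theta[x]$ is at most $e^{-\kappa s}$. By Hoeffding's inequality, this average exceeds $\delta_0+\delta/3$ with probability at most $\exp(-2\delta^2e^{\kappa s}/9)$. For a suitable $s=O(\log(nm/\delta)/\kappa)$, some table therefore works for all representatives.

Two instances in one class fail on the same outcomes, and their outcome distributions differ by at most $\delta/3$ in total variation. So this table fails with probability at most $\delta_0+2\delta/3$ on every instance. For large enough $c$ we have $s\le\epsilon m/2$. A forecaster who is $\epsilon/2$-optimal on the unreserved events is then $\epsilon$-optimal overall. ∎

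The proof uses the assumption on $\theta$ only for the $s$ reserved events.

## 7 Discussion

**Undominated strategies.** Since truthfulness cannot be strict, forecasters might submit other reports that tie with the truth. For beliefs in $(0,1)^m$, parts (a) and (b) of Theorem 3 hold for all weakly undominated reports, even ones chosen after seeing the seed. Such a report does exactly as well as the truth against every $R_{-i}$. For the seeds used in Proposition 1, Lemmas 1(iv) and 4 make each favorite the unique optimal move. By induction on $i$, these reports produce the same first $i$ moves as the truth, whatever the later reports are.

**Small competitions.** When the prize must be awarded and $\delta$ is of order $1/n$ or smaller, we do not know whether an extra term as in Theorem 3(c) is needed. The simplest open case is whether $O(1/\epsilon^2)$ events suffice for two forecasters and a small constant $\delta$.

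**Computation.** Our results bound the number of events and say nothing about running time. The Proxy Ladder solves a very large game, and Theorem 4 finds its table by the probabilistic method. A simple and efficient rule with the same guarantees would be valuable.

**Other belief models.** We rely on beliefs being immutable and independent across events. ELF also tolerates forecasters who think their rivals' reports are informative [19]. It is open what public coins cost in that model.

## A Favorites Are Close to Beliefs

*Proof of Lemma 3.* We consider two cases.

**Case 1: $V<L$.** If $\Lambda\ge\log m$, then $L=O(\Lambda)$ and Lemma 2 suffices. Otherwise $L=O(\log m)$. Let $A=\{t\in T:|a_t|\le1/L\}$. By (3) and Lemma 1(ii), we have $q(o^A)-q(o)\ge\|a_A\|^2-23$ except with probability $\mu_*/(8n)$. Lemma 2 then forces $\|a_A\|^2<24$. Outside $A$ we have $|a_t|\le La_t^2$. Hence $\|a\|_1\le5\sqrt m+81L^2=O(\sqrt m)$.

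**Case 2: $V\ge L$.** Here $\nu/2\le\mu\le2\nu$. It suffices to show that $d=\|a\|^2$ is $O(\Lambda)$, so assume $d\ge8$. Let $\hat p=o^T$ be the rounded belief, and set
$$Z=q(\hat p)-q_{<i},\qquad\Delta=q(\hat p)-q(o).$$
We will repeatedly use the inequality
$$w(x)\le(1+|x-x'|/W)^2\,w(x'). \tag{4}$$

Condition on $y_T$, and compare the tickets claimed by $\hat p$ and $o$. If $\Delta>0$, then $\hat p$ claims everything that $o$ does. If $\Delta\ge1$, then $\hat p$ alone claims all audits of $i$ with $x\in(Z-1,Z)$. There are $m^2-1$ such values, each with $w(x)\ge w(Z)/4$. These tickets have $\mu$-probability at least $\delta w(Z)/(48n)$.

If $\Delta\le0$, the tickets claimed by $o$ alone are of two kinds.

- *Audits of $i$.* These have $x\in[Z,Z+|\Delta|]$. By (4), their $\mu$-probability is at most $2(1+|\Delta|)^3w(Z)$.
- *Margins $\xi$.* These satisfy $q(\hat p)\le q(o_j)+\xi<q(o)$, where $j<i$ is the leader under $\xi$. They lie in at most $n$ intervals of length $|\Delta|$, so their $\mu$-probability is at most $2n(1+|\Delta|)/W$. If such a margin exists, then $q_{<i}\le q(o_j)+\xi\le q_{<i}+2W$ gives $|Z|\le2W+|\Delta|$. By (4), $1/W=w(0)\le9(1+|\Delta|)^2w(Z)$.

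Since $\Phi(o)\ge\Phi(\hat p)$, we conclude that
$$\frac{\delta}{48n}\,\mathbb E\big[w(Z)\mathbf 1_{\Delta\ge1}\big]\le20n\,\mathbb E\big[w(Z)(1+|\Delta|)^3\mathbf 1_{\Delta\le0}\big].$$
Let $Y=(1+|Z-\mathbb EZ|/W)^2$. By (4), $w(Z)/w(\mathbb EZ)$ lies in $[1/Y,Y]$, so
$$\frac{\delta}{960n^2}\,\mathbb E\big[Y^{-1}\mathbf 1_{\Delta\ge1}\big]\le\mathbb E\big[Y(1+|\Delta|)^3\mathbf 1_{\Delta\le0}\big]. \tag{5}$$

Flipping one outcome changes $Z$ by at most 2, and $W\ge\sqrt m$. McDiarmid's inequality therefore gives $\mathbb EY^2=O(1)$. By (3) and Hoeffding's inequality, for all $s\ge0$,
$$\Pr[\Delta<1-s]\le e^{-(d-2+s)^2/(2d)}\le e^{-d/8-s/2}.$$
Thus $\Pr[\Delta\ge1]\ge1/2$ and $\mathbb E[(1+|\Delta|)^6\mathbf 1_{\Delta\le0}]=O(e^{-d/8})$.

Now apply Cauchy–Schwarz to each side of (5). The left expectation is at least $\Pr[\Delta\ge1]^2/\mathbb EY=\Omega(1)$, and the right one is $O(e^{-d/16})$. Hence $e^{d/16}=O(n^2/\delta)$, which gives $d=O(\Lambda)$. ∎

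## B Always Awarding the Prize

### B.1 A two-forecaster final

The final follows ELF in awarding independent points. Each point is decided by an over/under bet in place of a raffle.

**Lemma 5.** *For a large enough constant $c$ and $m\ge c\log^3(1/\epsilon\delta)/\epsilon^4$, there is a universally truthful two-forecaster mechanism that never withholds the prize and has the following property. For all $P$ and $y$ with $|Q_1-Q_2|\ge\epsilon$, it selects the higher scorer with probability at least $1-\delta$.*

*Proof.* Let $D=\lceil c_1\log(1/\epsilon\delta)/\epsilon^2\rceil$ and $F=\lceil2\sqrt{D\log D}\rceil+1$. Let $J$ be the least odd integer above $c_2\log(D)\log(2/\delta)/\epsilon^2$. The constant $c_2$, and then $c_1$, are chosen sufficiently large. Note that $JD=O(\log^3(1/\epsilon\delta)/\epsilon^4)$.

The seed picks $J$ disjoint blocks of $D$ events uniformly at random. Independently for each block, it picks:

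- uniform signs $\sigma_t$, which define the block statistic $G=\sum_t\sigma_ty_t$;
- a line $\ell$, uniform on the $2F$ half-integers in $(-F,F)$;
- a uniform assignment of the sides "over" and "under" to the two forecasters.

A report $r$ *requests* over if $\Pr_r[G>\ell]>1/2$, and under otherwise. If the two requests differ, both are granted. Otherwise the assignment stands. The holder of the correct side gets a point, and the forecaster with more points wins.

*Truthfulness.* In each block, a forecaster either has no influence or gets the side she requests. Reporting truthfully thus maximizes her probability of each point. Under her belief the points are independent, so it also maximizes her probability of a majority.

*Accuracy.* Fix $y$ with $Q_1\ge Q_2+\epsilon$. We apply Hoeffding's inequality for sampling without replacement. Except with probability $4Je^{-D\epsilon^2/8}\le\delta/2$, each forecaster's average score on every block is within $\epsilon/4$ of her overall average. Condition on such blocks. With norms restricted to any one block, we then have
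$$\|y-p_2\|-\|y-p_1\|\ge\epsilon\sqrt D/4. \tag{6}$$

Let $G_i$ be the least median of $G$ under $p_i$. Forecaster $i$ requests over exactly when $\ell<G_i$. Write a bar for clipping to $[-F,F]$. Her request is wrong for exactly $|\bar G-\bar G_i|$ lines. So forecaster 1's expected lead from the block, over the signs, line and assignment, is
$$\frac{\mathbb E|\bar G-\bar G_2|-\mathbb E|\bar G-\bar G_1|}{2F}. \tag{7}$$

We estimate this using three facts.

- A median of a sum of independent Bernoulli variables is within 1 of its mean [9]. Thus $|G_i-\langle\sigma,p_i\rangle|\le1$.
- By Hoeffding's inequality over $\sigma$, each of $G,G_1,G_2$ is clipped with probability at most $2/D^2$. Clipping therefore changes each expectation by $O(1)$.
- A sum of independent centered variables bounded by 1 is within Wasserstein distance $O(1)$ of the centered normal with the same variance [5]. Thus $\mathbb E|\langle\sigma,x\rangle|=\sqrt{2/\pi}\,\|x\|+O(1)$ for $x\in[-1,1]^D$.

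Together these give $\mathbb E|\bar G-\bar G_i|=\sqrt{2/\pi}\,\|y-p_i\|+O(1)$. By (6), for large $c_1$ the lead (7) is $\Omega(\epsilon/\sqrt{\log D})$. Given the blocks, the $J$ points are independent. By Hoeffding's inequality and the choice of $J$, forecaster 1 wins except with probability $\delta/2$. ∎

### B.2 Proof of Theorem 3(c)

The seed splits the events uniformly into two halves. Forecasters $1,\dots,n-1$ play the Proxy Ladder on the first half. Its winner meets forecaster $n$ in the final on the second half, with an independent seed. If the ladder withholds the prize, forecaster $n$ wins.

Fix the whole seed. The two halves are independent under every belief. The utility of $i<n$ is the product of her probabilities of winning the ladder and of beating $n$, and the truth maximizes both. Forecaster $n$ does not affect the ladder, and the truth is optimal for her against each possible opponent. So the mechanism is universally truthful.

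Now fix $y$. Except with probability $\delta$, every forecaster's average score on each half is within $\epsilon$ of $Q_j$. By Proposition 1 and Lemma 5, the winner then has $Q_{i^*}\ge\max_jQ_j-O(\epsilon)$ except with probability $O(\delta)$. Applying §2.2 and scaling $\epsilon$ and $\delta$ completes the proof. ∎
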